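# Distributed Submodular Cover: A Short Proof of the Square-Root Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does greedy selection lose when an adversary splits the data among $m$ machines? Mirzasoleiman, Karbasi, Badanidiyuru and Krause showed that the two-stage algorithm GreeDi, with budget $\ell$, loses a factor of at most $36\sqrt{\min(m,\ell)}$. Their guarantee for the distributed cover algorithm DisCover rests on this bound, which they prove by a long case analysis. We derive the bound in a few lines, with the smaller factor $2+2\sqrt{\min(m,\ell)}$. The argument applies one elementary property of greedy selection once to each stage. It has no cases and does not use the classical $1-1/e$ theorem. We also give complete proofs of the guarantees for DisCover, and an example showing that the square root is the right order for all $m$ and $\ell$.

## 1 Introduction

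Summarizing a dataset often amounts to finding a small subset whose submodular utility reaches a prescribed target. For data spread over many machines, Mirzasoleiman et al. [1] proposed DisCover, which builds such a subset in batches. Their main guarantee [1, Corollary 4.4] has two parts. The first reduces covering to cardinality-constrained maximization [1, Theorem 4.2]. The second bounds the loss of the maximization routine GreeDi on an arbitrary partition [1, Theorem 4.3]. Nearly all of the difficulty lies in the second part.

In this paper, we give a short proof of that part. The idea is to look only at the first $\ell/\sqrt q$ or so picks of each machine that holds an optimal element, where $q=\min(m,\ell)$. These picks number at most $\ell\sqrt q$, so together they are worth $O(\sqrt q)$ times the output. Once they are present, each of the at most $\ell$ optimal elements adds only $O(\sqrt q/\ell)$ times the output. Adding the two estimates gives the theorem.

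We also prove the reduction, following the plan of [1], so the whole guarantee is obtained from the definitions. No outside result is used.

## 2 Background and Related Work

Sequential greedy selection gives a $(1-1/e)$-approximation for monotone submodular maximization under a cardinality constraint [2], and a logarithmic approximation for submodular cover [3]. GreeDi was introduced in [4], with a loss of order $\min(m,\ell)$. When the partition is random, the expected loss is constant [5, 6]. Later parallel algorithms for submodular cover appear in [7, 8]. Our subject is the original algorithm on an arbitrary partition.

The only earlier proof of the $\sqrt{\min(m,\ell)}$ bound that we know is the one in [1]. It constructs a good $\ell$-element subset of the merged solutions, one machine at a time. Each machine falls into one of four cases, depending on how long a prefix of its greedy list must be to halve the marginal value of its optimal elements. The optimum is then split into three parts, each with its own estimate. Finally, [2] is applied to the second stage.

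The closest argument to ours is due to Barbosa, Ene, Nguyen and Ward [5, Appendix A], and the idea of comparing the optimum with a union of greedy prefixes is theirs. They choose the prefix length from the marginal gains of the instance, distinguish two cases, and apply [2] to obtain the ratio $(1-1/e)/(2\sqrt\ell)$. This gives the square-root bound for $m\ge\ell$, but not the $\sqrt m$ dependence for fewer machines. We fix the prefix length in advance at about $\ell/\sqrt q$ and compare every set directly with the output. This covers all $m$, and it removes the search for a prefix length, the cases, and the appeal to [2].

The property of greedy selection that we use is standard. Versions of it appear in [1, Fact 6.2] and [6, Definition 1.2], and we include its two-line proof.

## 3 The Distributed Submodular Cover Problem

Let $V$ be a finite set and $f:2^V\to\mathbb R_{\ge0}$. Write $\Delta(e\mid A)=f(A\cup\{e\})-f(A)$, which is zero for $e\in A$. Throughout, $f$ is *monotone* and *submodular*, that is,

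$$\Delta(e\mid A)\ \ge\ \Delta(e\mid A')\ \ge\ 0\qquad\text{for all }A\subseteq A'\subseteq V,\ e\in V.$$

Adding the elements of a set $X$ to $A$ one at a time gives

$$f(X)\ \le\ f(A\cup X)\ \le\ f(A)+\sum_{e\in X}\Delta(e\mid A).\tag{1}$$

**Greedy selection.** The greedy algorithm on $W\subseteq V$ produces sets $\emptyset=G_0\subseteq G_1\subseteq\cdots$. Step $j$ adds an element of $W\setminus G_{j-1}$ with the largest marginal gain. Ties are broken arbitrarily, and $G_j=G_{j-1}$ if $W$ is exhausted.

**Covering.** Given a target $Q$ with $f(\emptyset)<Q\le f(V)$, we seek a small set $A$ with $f(A)\ge Q$. Let $k$ be the minimum size of such a set. In the results on covering, and only there, $f$ is integer valued, as in [1]. We take $Q$ to be an integer, since rounding it up leaves the feasible sets unchanged. The proof in [1] relies on the same convention, as it stops once $Q-f(A)<1$.

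## 4 The DisCover Algorithm and Its Guarantees

We state the reduction first, then the bound for GreeDi, and then their combination. All proofs are in the Appendix.

### 4.1 DisCover

DisCover calls a distributed subroutine DisCard$(\ell,A)$, which returns a set $S$ of at most $\ell$ elements with

$$f(A\cup S)-f(A)\ \ge\ \lambda_\ell\max_{|T|\le\ell}\big(f(A\cup T)-f(A)\big).\tag{2}$$

Here $\lambda_\ell\in(0,1]$ is a known approximation guarantee. We let it depend on the budget $\ell$ because the guarantee of GreeDi does. Each call counts as one *round*.

A parameter $\alpha\in[1/k,1]$ trades the batch size against the number of rounds. The lower limit is the extreme case considered in [1]. Some such limit is needed, since the size bound of [1, Corollary 4.4] tends to $1$ as $\alpha\to0$.

> **Algorithm 1: DisCover [1].** Start with $A=\emptyset$ and $\ell=1$. While $f(A)<Q$:
>
> 1. Compute $S=\text{DisCard}(\ell,A)$.
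> 2. If $f(A\cup S)-f(A)\ge\alpha\lambda_\ell\,(Q-f(A))$, *accept* the round and replace $A$ by $A\cup S$. Otherwise, double $\ell$.
>
> Return $A$.

**Theorem 4.1.** *Suppose that $\lambda_\ell\ge\lambda>0$ for all $\ell<2\alpha k$. Then DisCover reaches the target $Q$ within*

$$\Big\lceil\log_2(\alpha k)+\frac{\ln Q}{\alpha\lambda}+1\Big\rceil$$

*rounds, and its output has at most $2\alpha k+2k\ln(Q)/\lambda$ elements.*

For constant $\lambda_\ell$ this is [1, Theorem 4.2], from which [1, Theorem 4.1] is obtained there by setting $\alpha=1$.

### 4.2 GreeDi as Subroutine

> **Algorithm 2: GreeDi [4], in the form used in [1].** The set $V$ is partitioned arbitrarily into $V_1,\dots,V_m$.
>
> 1. Each machine $i$ runs $\ell$ greedy steps on $V_i$. Let $S_i^t$ be its set after $t$ steps.
> 2. Run $\ell$ greedy steps on $B=\bigcup_i S_i^\ell$, and return the resulting set $G$.

**Theorem 4.2.** *Let $f$ be nonnegative, monotone and submodular, let $m,\ell\ge1$, and put $q=\min(m,\ell)$. For every partition and every way of breaking ties,*

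$$f(G)\ \ge\ \frac{1}{2+2\sqrt q}\,\max_{|O|\le\ell}f(O).$$

Since $2+2\sqrt q\le4\sqrt q$, this proves [1, Theorem 4.3] with $4$ in place of $36$. We implement DisCard$(\ell,A)$ by running GreeDi on the function $S\mapsto f(A\cup S)-f(A)$, and obtain the following.

**Corollary 4.3.** *Let $\mu=\min(m,\alpha k)$. With GreeDi as its subroutine and $\lambda_\ell=1/(2+2\sqrt{\min(m,\ell)})$, DisCover reaches the target $Q$ within*

$$\big\lceil\log_2(\alpha k)+5\sqrt\mu\,\ln(Q)/\alpha+1\big\rceil$$

*rounds, and its output has at most $2\alpha k+10k\sqrt\mu\,\ln Q$ elements.*

This is [1, Corollary 4.4] with $5$ and $10$ in place of $36$ and $72$.

The square-root bound is called tight in [1], and a coverage instance with ratio $O(1/\sqrt\ell)$ is given in [5]. For completeness, we give an instance in the same spirit for every pair $m,\ell$. None of the results above depends on it.

**Proposition 4.4.** *For all $m,\ell\ge1$ there are a coverage function and a partition for which $f(G)\le\frac{4}{\sqrt q}\max_{|O|\le\ell}f(O)$, however ties are broken.*

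## 5 Conclusion

The square root in the guarantee of DisCover comes from balancing two terms. Cutting the local greedy lists at step $t$ costs about $qt/\ell$ times the output for the elements kept, and about $\ell/t$ times the output for the optimal elements missed. Both terms equal $\sqrt q$ at $t=\ell/\sqrt q$, and this computation replaces the case analysis of the original proof.

## References

[1] B. Mirzasoleiman, A. Karbasi, A. Badanidiyuru, and A. Krause. Distributed submodular cover: Succinctly summarizing massive data. *NIPS*, 2015, with supplementary material.

[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.

[3] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2, 1982.

[4] B. Mirzasoleiman, A. Karbasi, R. Sarkar, and A. Krause. Distributed submodular maximization: Identifying representative elements in massive data. *NIPS*, 2013. Extended version: arXiv:1411.0541.

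[5] R. Barbosa, A. Ene, H. L. Nguyen, and J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. *ICML*, 2015. Appendices in arXiv:1502.02606.

[6] V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. *STOC*, 2015. arXiv:1506.06715.

[7] B. Mirzasoleiman, M. Zadimoghaddam, and A. Karbasi. Fast distributed submodular cover: Public-private data summarization. *NIPS*, 2016.

[8] M. Fahrbach, V. Mirrokni, and M. Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. *SODA*, 2019. arXiv:1807.07889.

## Appendix

### Proof of Theorem 4.1

We first show that every round with $\ell\ge\alpha k$ is accepted. List an optimal cover in any order as $c_1,\dots,c_k$, and put $w_j=\Delta(c_j\mid A\cup\{c_1,\dots,c_{j-1}\})$. These nonnegative numbers sum to at least $Q-f(A)$. Let $T$ consist of the $\lceil\alpha k\rceil\le\ell$ elements with the largest $w_j$. Adding them to $A$ in the listed order and using submodularity,

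$$f(A\cup T)-f(A)\ \ge\ \sum_{c_j\in T}w_j\ \ge\ \alpha\,(Q-f(A)).$$

By (2), the round is accepted. Hence $\ell$ is doubled at most $\lceil\log_2(\alpha k)\rceil$ times and always satisfies $\ell<2\alpha k$.

Each accepted round removes at least an $\alpha\lambda$ fraction of the deficit $Q-f(A)$. Just before the $s$-th accepted round the deficit is a positive integer, so $1\le Qe^{-\alpha\lambda(s-1)}$. Thus the number of accepted rounds is an integer no larger than $1+\ln(Q)/(\alpha\lambda)$. Adding the number of doublings gives the bound on rounds. Multiplying by $2\alpha k$ gives the bound on size. $\square$

### Proof of Theorem 4.2

**Fact A.1.** *The greedy sets on $W$ satisfy $\Delta(e\mid G_{t-1})\le f(G_t)/t$ for all $e\in W$ and $t\ge1$.*

**Proof:** For $1\le j\le t$, the greedy rule and submodularity give $f(G_j)-f(G_{j-1})\ge\Delta(e\mid G_{j-1})\ge\Delta(e\mid G_{t-1})$. Sum over $j$ and use $f(\emptyset)\ge0$. $\square$

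Put $g=f(G)$. By Fact A.1 for the second stage and submodularity, $\Delta(e\mid G)\le g/\ell$ for every $e\in B$. So (1) gives

$$f(X)\ \le\ \Big(1+\frac{|X|}{\ell}\Big)g\qquad\text{for every }X\subseteq B.\tag{3}$$

Let $|O|\le\ell$ and $t=\lceil\ell/\sqrt q\,\rceil$, so that $1\le t\le\ell$. At most $q$ machines hold an element of $O$. Let $P\subseteq B$ be the union of their sets $S_i^{t-1}$. Then $|P|\le q(t-1)\le\ell\sqrt q$.

If $e\in O$ lies on machine $i$, then submodularity, Fact A.1 for that machine, and (3) give, in turn,

$$\Delta(e\mid P)\ \le\ \Delta(e\mid S_i^{t-1})\ \le\ \frac{f(S_i^t)}{t}\ \le\ \Big(\frac1t+\frac1\ell\Big)g.\tag{4}$$

Therefore

$$
\begin{aligned}
f(O)&\le f(P)+\sum_{e\in O}\Delta(e\mid P)&&\text{by (1)}\\
&\le(1+\sqrt q)\,g+\Big(\frac\ell t+1\Big)g&&\text{by (3) and (4)}\\
&\le(2+2\sqrt q)\,g&&\text{since }t\ge\ell/\sqrt q.\qquad\square
\end{aligned}
$$

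### Proof of Corollary 4.3

The function $S\mapsto f(A\cup S)-f(A)$ is nonnegative, monotone and submodular, so Theorem 4.2 gives (2). For $\ell<2\alpha k$ we have $\min(m,\ell)\le2\mu$. Since $\mu\ge1$, it follows that $1/\lambda_\ell\le2+2\sqrt{2\mu}\le5\sqrt\mu$. Apply Theorem 4.1 with $\lambda=1/(5\sqrt\mu)$. $\square$

Inequality (2) remains true when $\lambda_\ell$ is decreased. Running the acceptance test with the smaller value $1/(36\sqrt\mu)$ therefore gives the bounds of [1, Corollary 4.4] with their original constants.

### Proof of Proposition 4.4

Put $r=\lfloor\ell/q\rfloor$ and $h=\lceil r\sqrt q\,\rceil$. Then $h\le qr\le\ell\le2qr$ and $r\sqrt q\le h\le2r\sqrt q$. Take $q$ grids of points, each with $r$ rows and $h$ columns, and blocks $C_1,\dots,C_h$ of $h$ points each. All grids and blocks are disjoint.

The elements of $V$ are sets of points, and $f$ counts the points covered. Every machine holds $\ell$ singletons, each consisting of a fresh point. In addition, machine $i\le q$ holds the $r$ rows of grid $i$ and $h$ *decoys*. Its $j$-th decoy is the union of $C_j$ and column $j$ of grid $i$.

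On such a machine, an unpicked decoy gains $r+h$, while a row or a singleton gains at most $h$. So the machine first picks all $h\le\ell$ decoys. Its rows then gain nothing, and its remaining picks are singletons.

Hence $B$ contains no row, and $f(G)\le h^2+\ell r$. The $qr\le\ell$ rows together cover $qrh$ points. The ratio is therefore at most

$$\frac{h}{qr}+\frac{\ell}{qh}\ \le\ \frac2{\sqrt q}+\frac2{\sqrt q}\ =\ \frac4{\sqrt q}.\qquad\square$$
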